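\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemm}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1\, }}{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\om}{\omega}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{Frequency estimation for an almost periodic signal-plus-noise model from discrete time observations: the role of small divisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
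\maketitle

\textbf{Abstract}: We estimate the frequency vector $\om\in\R^d$ of a signal $f(\om t)$ whose shape $f$ is an unknown function of H\"older smoothness $s$ on the $d$-torus. The integrated signal is observed in Brownian noise at deterministic instants of $[0,T]$. For $s>1$ and sufficiently short delays we find the local minimax rate at every nonresonant frequency vector. It is $T^{-3/2}+T^{-1}K^{-s}$, where $K$ is the order of the first resonance that a record of length $T$ cannot resolve. An efficient estimator exists if and only if $|k|^{2s}|k\cdot\om|\to\infty$ as $k\to\infty$ in $\Z^d$. For an arbitrary sampling scheme whose delays stay below a fixed constant, efficient estimation at most frequencies is possible if and only if $s>(d-1)/2$. One explicit estimator, which does not use $s$, attains the rates.

\section{Introduction}

We study the model
\begin{equation}\label{model}
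dX_t=f(\om t)\,dt+\sigma\,dW_t,\qquad X_0=0,
\end{equation}
where $W$ is a Wiener process and $\om\in\R^d$, $d\ge2$, is the parameter of interest. The shape $f(x)=\sum_{k\in\Z^d}c_ke^{2\pi ik\cdot x}$ is an unknown real function on $\Tor^d=\R^d/\Z^d$. The signals $f(\om t)$, also called quasi-periodic, are the almost periodic signals with a finitely generated frequency module. They arise whenever several oscillators interact nonlinearly. The process is observed at instants $0=t_0<\dots<t_n=T_n$, and $h_n$ denotes the largest delay.

Dehay, El Waled and Monsan (2019) proved efficiency of likelihood estimators for parametric almost periodic signals under such non-uniform schemes, with no condition on the speed of $h_n$. Their assumptions exclude unknown frequencies. For finitely many sinusoids, frequencies are estimated at the rate $T_n^{-3/2}$ (Walker 1971, Hannan 1973). Golubev (1988) obtained efficiency at this rate for a periodic signal of unknown shape; see Castillo (2007) for the second order and Serra (2026) for Bayesian estimation. Random sampling was treated by Hall, Reimann and Rice (2000) and by L\'evy-Leduc, Moulines and Roueff (2008). Sums of periodic functions were treated by Hall and Yin (2003) and by Gassiat and L\'evy-Leduc (2006). Dehay and Hurd (2013) gave a convergent procedure for general almost periodic series.

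Without noise, the problem is the frequency analysis of Laskar (2003). Its accuracy and that of related averages are studied by Das and Yorke (2018), Ruth and Bindel (2024) and Tong and Li (2026a, 2026b). Those results concern given families of procedures. To our knowledge, neither the best possible accuracy for $\om$ in model~(\ref{model}) nor the range of validity of Golubev's theorem was known.

The difficulty is that the spectrum $\{k\cdot\om\}$ is dense, so that every line has neighbours which the record does not resolve. Put
$$K(\om,\eta):=\min\{|k|:\ k\in\Z^d\setminus\{0\},\ |k\cdot\om|\le\eta\}.$$
For shapes of H\"older smoothness $s>1$ we prove the following.
\begin{enumerate}
\item At every nonresonant $\om$, one estimator attains the accuracy
$$\frac1{T_n}\Big(\frac{\sigma}{\sqrt{T_n}}+K(\om,C/T_n)^{-s}+h_n^{s+1}\Big).$$
The first two terms give the exact local minimax rate, also when $\sigma=0$. The third is unavoidable for some equidistant schemes.
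\item If $T_nh_n^{2s+2}\to0$, an efficient estimator at $\om$ exists if and only if
\begin{equation}\label{dio}
|k|^{2s}\,|k\cdot\om|\longrightarrow\infty\qquad\mbox{as }|k|\to\infty,\ k\in\Z^d.
\end{equation}
\item For any deterministic scheme with delays below a fixed constant, the term $h_n^{s+1}$ disappears at most frequencies. Efficient estimation at most frequencies is possible if and only if $s>(d-1)/2$. Below this threshold the optimal rate is $T_n^{-1-s/(d-1)}$, and this holds for $0<s\le1$ too.
\end{enumerate}

The estimator is a Newton iteration whose window is rebuilt at each step from approximate periods of the current estimate. Averaging along approximate periods is borrowed from perturbation theory (Lochak 1992, Bounemoura and Fischler 2013). Filters tuned to the frequency in another way appear in Ruth and Bindel (2024). The lower bound uses a change of variable which oscillates along a near resonance, in the spirit of Anosov and Katok (1970).

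Section~\ref{sect:frame} gives the assumptions and the notation. Section~\ref{sect:lan} shows how a near resonance hides a change of frequency, and establishes the information bound. The estimators and the three theorems are in Section~\ref{sect:eff}. Section~\ref{sect:ex} treats examples, including frequencies carried by the variance. Appendix~A contains the technical lemmas, and Appendix~B checks the condition used for efficiency.

\section{Framework}\label{sect:frame}

The instants $t_i$ may depend on $n$, and we write $T=T_n$, $h=h_n$. We take $0\le\sigma\le1$. The law of the observations is $\Prob_{\om,f}$. A vector $\om$ is nonresonant if $k\cdot\om\ne0$ for all $k\in\Z^d\setminus\{0\}$. The canonical basis of $\Z^d$ is $k^1,\dots,k^d$. For $s=m+\alpha$ with $m$ an integer and $0<\alpha\le1$, $\|\cdot\|_s$ is the usual norm of $C^{m,\alpha}(\Tor^d)$.

\bigskip
\textbf{Assumption A1}\quad The vector $\om$ lies in $\Omega=I_1\times\dots\times I_d$, where the $I_j$ are known, disjoint, nondegenerate compact intervals of $(0,\infty)$. Moreover $\|f\|_s\le L$, where $0<s<r$ and $r\ge2$ is a known integer.

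\bigskip
\textbf{Assumption A2}\quad The line $\om_j$ is the strongest in its band. That is, for some $a>0$ and all $j$,
$$|c_{k^j}|\ge a+\sup_{k\in\cK_j}|c_k|,\qquad \cK_j:=\{k\ne k^j:\ k\cdot\xi\in I_j\mbox{ for some }\xi\in\Omega\}.$$
Let $\cF$ be the set of shapes satisfying A1 and A2, and let $\cF^\circ$ be the subset where the inequalities are strict. We suppose $L$ large enough that $f_*(x):=4a\sum_j\cos(2\pi x_j)$ belongs to $\cF^\circ$.

\bigskip
\textbf{Assumption A3}\quad $T_n\to\infty$ and $h_n\le h_0$, where $h_0\in(0,1/(6r)]$ is a sufficiently small constant depending only on $d,r,s,L,a,\Omega$.

\bigskip
These assumptions hold throughout. Unless otherwise stated, the positive constants $c,C$ depend only on $d,r,s,L,a,\Omega$.

\paragraph{Remarks}\quad

1) The signal determines $\om$ at best up to the action of $GL_d(\Z)$, and A2 selects a representative. Every nonresonant $\om\in(0,\infty)^d$ and every H\"older shape with all $c_{k^j}\ne0$ are covered, on taking $\Omega$ and $a$ small and $L$ large.

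2) Assumption A3 is a condition of Nyquist type for the fundamental lines. The delays need not tend to $0$ or be comparable with one another.

3) Minkowski's theorem gives
\begin{equation}\label{mink}
K(\om,\eta)\le C\eta^{-1/(d-1)},\qquad 0<\eta\le1.
\end{equation}
So (\ref{dio}) fails for every $\om$ if $s\le(d-1)/2$. By the Borel--Cantelli lemma it holds for almost every $\om$ if $s>(d-1)/2$.

\paragraph{Notation}
We put $\e(x)=e^{2\pi ix}$, $\e_\lambda(t)=\e(\lambda t)$ and $\langle k\rangle=1+|k|$. A star denotes a transpose or an adjoint. For $g$ on $\Tor^d$ and $v$ on $[0,1]$ we write $g_\om(t)=g(\om t)$ and $v_T(t)=v(t/T)$.

Fix a smooth even function $\chi:\R^d\to[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Let $S_Ng=\sum_k\chi(k/N)\wh g(k)\e(k\cdot x)$. For $N\ge1$ and $|\nu|=r$ we have the standard bounds
\begin{equation}\label{jackson}
N^s\|g-S_Ng\|_\infty+\|S_Ng\|_s+N^{s-r}\|\partial^\nu S_Ng\|_\infty\le C\|g\|_s .
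\end{equation}
If $s>1$, also $\|\nabla(g-S_Ng)\|_\infty\le CN^{1-s}\|g\|_s$.

We use two ways of reconstructing a function on $[0,T]$ from its integrals over the intervals $(t_{i-1},t_i]$.
\begin{itemize}
\item $Q_0g$ is the mean of $g$ on each of these intervals. They serve as both the \emph{cells} and the \emph{blocks} of $Q_0$.
\item For $Q_1$, merge consecutive intervals into cells of length in $[h,3h]$, and group consecutive cells into blocks of $m$ cells, $r\le m<2r$. On each block, $Q_1g$ is the polynomial of degree less than $m$ which has the same cell integrals as $g$.
\end{itemize}
With $Q$ equal to $Q_0$ or $Q_1$, set
$$[g,v]:=\frac1T\int_0^TQg\,\overline{Qv}\,dt,\qquad [\dot X,v]:=\frac1T\int_0^T\overline{Q^*Qv}\,dX_t=[f_\om,v]+\sigma[\dot W,v].$$
As $Q^*Qv$ is constant on cells, $[\dot X,v]$ is a function of the observations. For $y\in[0,1]$ let $m_\lambda(y)=|Q\e_\lambda(Ty)|^2$, and put
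$$\mu_\lambda=\int_0^1m_\lambda\,dy,\qquad y_\lambda=\frac1{\mu_\lambda}\int_0^1y\,m_\lambda\,dy,\qquad V_\lambda=\int_0^1(y-y_\lambda)^2m_\lambda\,dy,$$
with $y_\lambda=1/2$ if $\mu_\lambda=0$. For $Q_0$ and $Ty\in(t_{i-1},t_i]$ we have $m_\lambda(y)=(\sin x/x)^2$, where $x=\pi\lambda(t_i-t_{i-1})$.

For $s>1$ the efficient information will be $\sigma^{-2}T^3J_n$, where, with $Q=Q_0$,
\begin{equation}\label{info}
J_n(\om,f):=4\pi^2\sum_k|c_k|^2\,V_{k\cdot\om}\,kk^*.
\end{equation}
The series converges uniformly on $\Omega\times\cF$, and by A2 and A3 its eigenvalues lie in $[c,C]$. If $h\to0$, then for either choice of $Q$ it tends uniformly to $\frac1{12}\int_{\Tor^d}\nabla f\,\nabla f^*$.

Finally, let $\cV$ be the set of complex $C^r$ functions on $[0,1]$ whose derivatives of orders $0,\dots,r$ are bounded by $1$. The noise and the leakage at the line $k\cdot\om$ are measured by
$$\zeta_k=\sup_{v\in\cV}\big|[\dot W,v_T\e_{k\cdot\om}]\big|,\qquad Z_{l,k}(\om)=\sup_{v\in\cV}\big|[\e_{l\cdot\om},v_T\e_{k\cdot\om}]\big|,$$
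$$B_{k,N}(\om)=\sup\Big\{\big|[g_\om,v_T\e_{k\cdot\om}]\big|:\ v\in\cV,\ \|g\|_s\le1,\ \wh g(l)=0\mbox{ if }l=k\mbox{ or }|l|<N\Big\},$$
where $g$ may be complex. We write $B_k=B_{k,0}$, so that $Z_{l,k}\le C\langle l\rangle^sB_k$ for $l\ne k$. Since $\|f-c_k\e(k\cdot x)\|_s\le C$, Lemma~\ref{lem:Q} gives, uniformly in $v\in\cV$,
\begin{equation}\label{basic}
[\dot X,v_T\e_{k\cdot\om}]=c_k\int_0^1\bar v\,m_{k\cdot\om}\,dy+O\big(B_k+\sigma\zeta_k+T^{-1}\big),\qquad \E\zeta_k^2\le C/T .
\end{equation}

\section{Resonances and LAN property of the model}\label{sect:lan}

When $k\cdot\om$ is small, the phase $k\cdot\om t$ does not complete a turn during the observation. The shape can then use it as a clock and imitate a change of frequency exactly.

\begin{proposition}\label{prop:clock}
Let $\om,\om'\in\Omega$ and $T\ge1$.

(a) Let $f_0\in\cF^\circ$ be a trigonometric polynomial; here $c,C$ may depend on $f_0$. If
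$$0<|k\cdot\om|\le1/(4T)\qquad\mbox{and}\qquad|\om'-\om|\le c\,|k\cdot\om|\,|k|^{-s},$$
then some $f\in\cF$ satisfies $f(\om t)=f_0(\om't)$ on $[0,T]$, and $\|f-f_0\|_\infty\le C|\om'-\om|/|k\cdot\om|$.

(b) For $0<h\le h_0$ there is a step $\Delta\in[h/2,h]$, depending only on $\om,h,T$, with the following property. If $|\om'-\om|\le c\,h^{s+1}/T$, then for some $f\in\cF$ the observations $\{X_{i\Delta}:i\Delta\le T\}$ have the same law under $(\om,f)$ and under $(\om',f_*)$.
\end{proposition}

\begin{proof}
Let $\vartheta$ be smooth and $1$-periodic, with $\vartheta(y)=y$ for $|y|\le1/4$. For a trigonometric polynomial $F$, $k\neq0$ and $b\in\R^d$ with $|b|\le1$, put
$$F^{b,k}(x)=F\big(x+b\,\vartheta(k\cdot x)\big).$$
The function $(x,y)\mapsto F(x+b\vartheta(y))-F(x)$ and each of its derivatives are $O(|b|)$. So the derivatives of order $m$ of $F^{b,k}-F$ are $O(|b||k|^m)$. By interpolation, $\|F^{b,k}-F\|_\nu\le C_{F,\nu}|b||k|^\nu$ for all $\nu>0$.

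For (a), take $f=f_0^{b,k}$ with $b=(\om'-\om)/(k\cdot\om)$.

For (b), let $q$ be the least integer such that $1/\Delta:=q\om_1-1/(4T)\ge1/h$. Then $\Delta\in[h/2,h]$, $q\le C/h$ and $q\om_1i\Delta=i+i\Delta/(4T)$. Put
$$F(x)=\sum_j\frac{2a}{\pi\om'_j}\sin(2\pi x_j),\qquad b=4T(\om'-\om),\qquad G=F^{b,qk^1},\qquad f=\om\cdot\nabla G .$$
The primitives of $f(\om t)$ and $f_*(\om't)$ are $G(\om t)$ and $F(\om't)$, and they agree at all $t=i\Delta\le T$. Moreover $\|f-f_*\|_s\le C|b|q^{s+1}$, so $f\in\cF$ if $c$ is small.
\end{proof}

Most frequencies have such a clock. Let $G_n(\eta)$ be the set of $\om\in\Omega$ for which some $k$ satisfies $|k|\le C_0T^{1/(d-1)}$ and $\eta/T\le|k\cdot\om|\le1/(4T)$. For $C_0$ large, (\ref{mink}) gives
\begin{equation}\label{Gn}
|\Omega\setminus G_n(\eta)|\le\sum_{0<|k|\le C_0T^{1/(d-1)}}\frac{C\eta}{T|k|}\le C\eta ,
\end{equation}
where $|\cdot|$ also denotes Lebesgue measure.

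We turn to the information bound. The truncated efficient score is the $\R^d$-valued function
\begin{equation}\label{score}
\ell_{\om,f}(t)=\sum_k2\pi i\,k\,\chi(k/N)\,c_k\,(t/T-y_{k\cdot\om})\,\e_{k\cdot\om}(t).
\end{equation}

\begin{proposition}\label{prop:lan}
Let $s>1$, $\sigma>0$, $f\in\cF^\circ$ and $Q=Q_0$. Let $\om_n^0\in\Omega$ satisfy $T^{3/2}\mathrm{dist}(\om^0_n,\partial\Omega)\to\infty$ and $Z_{l,k}(\om^0_n)\to0$ for all fixed $l\ne k$. Write $J_n=J_n(\om_n^0,f)$. For each fixed $N$ there is a submodel through $(\om_n^0,f)$ which is LAN at the rate $T^{-3/2}$, with information $\sigma^{-2}\big(J_n+O(N^{1-s})+o(1)\big)$.

Consequently, for all estimators $\bar\om_n$ and every bounded continuous symmetric loss $\mathcal L\ge0$ with convex sublevel sets,
\begin{equation}\label{lam}
\lim_{b\to\infty}\liminf_{n\to\infty}\ \sup\ \E_{\om,g}\,\mathcal L\big(\sigma^{-1}T^{3/2}J_n^{1/2}(\bar\om_n-\om)\big)\ge\int\mathcal L\,d\cN_d(0,I).
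\end{equation}
The supremum is over $|\om-\om^0_n|\le bT^{-3/2}$ and $\|g-f\|_s\le bT^{-1/2}$.
\end{proposition}

\begin{proof}
For $z\in\R^d$ take the frequency $\om^0_n+T^{-3/2}z$ and the shape
$$f-T^{-1/2}\sum_k2\pi i(k\cdot z)\chi(k/N)\,c_k\,y_{k\cdot\om_n^0}\,\e(k\cdot x).$$
Uniformly in $t\le T$ and in bounded $z$, the signal changes by $T^{-1/2}z\cdot\psi_n(t)+o(T^{-1/2})$, where
$$\psi_n(t)=\ell_{\om^0_n,f}(t)+(t/T)\,\nabla(f-S_Nf)(\om_n^0t).$$
The increments are independent and Gaussian. So the log-likelihood ratio equals $z\cdot\Delta_n-\frac12z^*\Gamma_nz+o_{\Prob}(1)$, where
$$\Delta_n=\frac1{\sigma\sqrt T}\int_0^TQ_0\psi_n\,dW\sim\cN_d(0,\Gamma_n),\qquad\Gamma_n=\sigma^{-2}[\psi_n,\psi_n^*].$$
The second term of $\psi_n$ is $O(N^{1-s})$. In $[\ell,\ell^*]$ the cross terms tend to $0$ by (\ref{commute}) and the hypothesis. The diagonal terms give the series (\ref{info}) with the factors $\chi^2(k/N)$, up to $o(1)$. This proves the first claim.

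Apply H\'ajek's local asymptotic minimax theorem (H\'ajek 1972; Ibragimov and Has'minskii 1981, Section II.12) along subsequences on which $\Gamma_n$ and $J_n$ converge. Letting $N\to\infty$ gives (\ref{lam}).
\end{proof}

\section{Efficient estimation}\label{sect:eff}

Let $s>1$ and $\sigma>0$. We call $\bar\om_n$ \emph{efficient along} $(\om_n^0)$ if, for all $\om_n=\om_n^0+O(T^{-3/2})$ in $\Omega$ and all $f_n\in\cF$,
$$\sigma^{-1}T^{3/2}J_n(\om_n,f_n)^{1/2}(\bar\om_n-\om_n)\Longrightarrow\cN_d(0,I)\qquad\mbox{under }\Prob_{\om_n,f_n}.$$
Such an estimator achieves equality in (\ref{lam}). If $\om_n^0=\om^0$ is constant we say \emph{efficient at} $\om^0$. We first build a rate optimal estimator, defined for all $s$ and $\sigma$, and then correct it.

\subsection{Iterated estimator}

Fix a smooth probability density $\varphi$ supported in $[1/4,3/4]$, and let $A=4rd\,d!$. For $\xi\in\Omega$, Lemma~\ref{lem:window} provides linearly independent $p_1,\dots,p_d\in\Z^d$ and approximate periods $\tau_1,\dots,\tau_d\in\R$ such that
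\begin{equation}\label{periods}
|\tau_j|\le d!\,T/A,\qquad|p_j-\tau_j\xi|\le d!/K(\xi,A/T).
\end{equation}
We choose them measurably in $\xi$. Let $\Sigma_1,\dots,\Sigma_r$ be independent copies of $\sum_j\tau_jU_j/T$, where the $U_j$ are independent and uniform on $[-1/2,1/2]$. The \emph{window} is
$$w_\xi(y):=\E\,\varphi(y-\Sigma_1-\dots-\Sigma_r).$$
It is a probability density supported in $[1/8,7/8]$. Each of its derivatives is bounded uniformly in $\xi$ and $T$.

Start from the vector $\xi^{(0)}$ whose $j$th coordinate maximises $|[\dot X,\varphi_T\e_\lambda]|$ over $\lambda\in I_j$. Given the current value $\xi$, put $D_j(v)=[\dot X,v_T\e_{\xi_j}]$ and replace each $\xi_j$ by the point of $I_j$ nearest to
\begin{equation}\label{newton}
\xi_j-\frac1{2\pi T}\,\mathrm{Im}\,\frac{D_j(w_\xi')}{D_j(w_\xi)} .
\end{equation}
Here and below, a correction which is undefined is set to $0$. Let $\wt\om_n$ be the result of $\lceil\log^2T\rceil$ steps. It does not use $s$, $L$, $a$ or $\sigma$.

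\begin{theorem}\label{th:every}
Let $s>1$ and $Q=Q_1$.

(i) There are constants $K_0,T_0$ such that, if $T\ge T_0$ and $K(\om,T^{-1/2})>K_0$, then for all $f\in\cF$ and $z\ge1$
$$\Prob_{\om,f}\Big\{T|\wt\om_n-\om|>C\Big(\frac{z\sigma}{\sqrt T}+K(\om,2A/T)^{-s}+h^{s+1}\Big)\Big\}\le C\Big(\frac1{z^2}+\frac1T\Big).$$

(ii) Let $\om^0$ be a nonresonant interior point of $\Omega$. Put
$$K_n=K(\om^0,3A/T),\qquad\varrho_n=\sigma T^{-1/2}+K_n^{-s},\qquad\cU_n=\{\om:\ T|\om-\om^0|\le4A\varrho_n^{1/s}\}.$$
For large $n$, every estimator, even one based on the whole path on $[0,T]$, satisfies
$$\sup_{\om\in\cU_n,\,f\in\cF}\Prob_{\om,f}\{T|\bar\om_n-\om|\ge c\varrho_n\}\ge1/4 .$$
If $h^{s+1}=O(\varrho_n)$, then $T|\wt\om_n-\om|=O_\Prob(\varrho_n)$ uniformly on $\cU_n\times\cF$.
\end{theorem}

By Proposition~\ref{prop:clock}(b), the term $h^{s+1}$ in (i) cannot be reduced.

\begin{proof}
(i) Let $\delta=T(\om-\xi)$ with $|\delta|\le1/4$, and let $\delta^+$ be its value after one step. Put $K=K(\om,2A/T)$, $\zeta=\sum_j\zeta_{k^j}$ and
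$$R_1=|\delta|^s+K^{-s}+h^{s+1}+\sigma\zeta .$$
Fix $j$, and write $w=w_\xi$ and $u(x)=f(x)\e(-x_j)-c_{k^j}$. The function $u$ has mean zero. For $v=w$ and $v=w'$, Lemma~\ref{lem:Q} gives
$$D_j(v)=\int_0^1v(y)\,\e(\delta_jy)\big(c_{k^j}+u(T\om y)\big)\,dy+O(h^{s+1}+\sigma\zeta).$$
This holds although $\xi$ is random, because $\zeta$ is a supremum over $\cV$. Now $\int(w\e_{\delta_j})'=0$ and $|\int w\e_{\delta_j}|\ge\cos(\pi/4)$. By Lemma~\ref{lem:window},
$$|D_j(w')+2\pi i\delta_jD_j(w)|\le CR_1,\qquad|D_j(w)|\ge a/2-CR_1 .$$
The projection on $I_j$ does not increase the error. So there are constants $c_1,C_1$ such that $|\delta^+|\le C_1R_1$ whenever $R_1\le c_1$.

Choose $\delta_0\le1/4$ with $C_1\delta_0^{s-1}\le1/2$ and $\delta_0^s\le c_1/2$. Then choose $K_0$, $T_0$ large and $h_0$ small. By Lemma~\ref{lem:pilot} and (\ref{basic}), with probability at least $1-C/T$,
$$T|\xi^{(0)}-\om|\le\delta_0\qquad\mbox{and}\qquad K^{-s}+h^{s+1}+\sigma\zeta\le\min\{c_1/2,\ \delta_0/(2C_1)\}.$$
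On this event every step satisfies
$$|\delta^+|\le|\delta|/2+C_1(K^{-s}+h^{s+1}+\sigma\zeta)\le\delta_0 .$$
The starting error is finally reduced below $2^{-\log^2T}$, which is at most $CK^{-s}$ by (\ref{mink}). Chebyshev's inequality for $\zeta$ gives (i).

(ii) Nonresonance gives $K_n\to\infty$, and also $K(\om,T^{-1/2})\to\infty$ uniformly on $\cU_n$. Suppose that $\om\in\cU_n$, $0<|k|\le\varrho_n^{-1/s}/4$ and $|k\cdot\om|\le2A/T$. Then $|k\cdot\om^0|\le3A/T$, so $|k|\ge K_n\ge\varrho_n^{-1/s}$, which is absurd. Hence $K(\om,2A/T)\ge\varrho_n^{-1/s}/4$ on $\cU_n$, and (i) gives the upper bound.

For the lower bound, take $k$ attaining $K_n$. Moving $\om^0$ along $k$ by at most $(3A+1/4)/(TK_n)$ gives a point $\om$ with $k\cdot\om=1/(4T)$. By Proposition~\ref{prop:clock}(a), two points of $\cU_n$ at distance $cK_n^{-s}/T$ then yield the same signal on $[0,T]$.

If $\sigma>0$, the Kullback divergence between the laws of the path under $(\om^0,f_*)$ and $(\om',f_*)$ is at most $C\sigma^{-2}T^3|\om'-\om^0|^2$. So two points at distance $c\sigma T^{-3/2}$ yield laws at total variation distance at most $1/2$. Apply the two-point bound to the more distant of these two pairs.
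\end{proof}

For a given scheme, the aliasing of Proposition~\ref{prop:clock}(b) affects few frequencies. To state this, define
$$\epsilon_n=T^{-1-\min\{1/2,\ s/(d-1)\}},\qquad\cR_n(\bar\om_n,z)=\frac1{|\Omega|}\int_\Omega\sup_{f\in\cF}\Prob_{\om,f}\{|\bar\om_n-\om|>z\epsilon_n\}\,d\om .$$

\begin{theorem}\label{th:most}
Let $s>0$, let $\sigma>0$ be fixed, and consider any scheme satisfying A3.

(i) For either choice of $Q$ and every $z_n\to\infty$, $\cR_n(\wt\om_n,z_n)\to0$ if $s\ne(d-1)/2$, and $\cR_n(\wt\om_n,z_n\log T)\to0$ if $s=(d-1)/2$.

(ii) For all estimators $\bar\om_n$ and all positive $z_n\to0$, $\cR_n(\bar\om_n,z_n)\to1$. Moreover, for almost every $\om$, the fixed shapes $f$ for which
$$\limsup_n\Prob_{\om,f}\{|\bar\om_n-\om|>z_n\epsilon_n\}=1$$
form a residual subset of $(\cF,\|\cdot\|_\infty)$.
\end{theorem}

\begin{proof}
(i) Keep the notation of the previous proof, with $\delta_0=1/4$ if $s\le1$. Put $R_2=\sum_jB_{k^j}+\sigma\zeta+1/T$, which does not depend on $f$, and $m=m_{\om_j}$. By (\ref{basic}),
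$$D_j(v)=c_{k^j}\int_0^1v\,\e_{\delta_j}m\,dy+O(R_2),\qquad v=w,\,w'.$$
For $|\beta|\le1/4$ consider
$$\Psi(\beta):=\frac{\int w'\e_\beta\,m}{\int w\e_\beta\,m}+2\pi i\beta=\frac{\int(w\e_\beta)'(m-1)}{\int w\e_\beta\,m}.$$
Since $|m-1|\le Ch$, the denominator has modulus at least $1/2$, and $|\Psi'|\le Ch$. Since $m$ is real, so is $\Psi(0)$, and therefore $|\mathrm{Im}\,\Psi(\beta)|\le Ch|\beta|$. Thus, when $R_2\le c$,
$$|\delta^+|\le Ch|\delta|+CR_2\le|\delta|/2+CR_2 .$$
It follows that
\begin{equation}\label{second}
T|\wt\om_n-\om|\le CR_2\qquad\mbox{on the event }\{T|\xi^{(0)}-\om|\le1/4,\ R_2\le c\}.
\end{equation}
Lemma~\ref{lem:pilot} applies outside a set of $\om$ of measure $O(T^{-1/2})$. By Lemma~\ref{lem:leak}, the norm of $R_2$ in $L^2(d\om\otimes d\Prob)$ is at most $CT\epsilon_n$, with an additional factor $\log T$ if $s=(d-1)/2$. This gives (i).

(ii) Fix a trigonometric polynomial $f_0\in\cF^\circ$. Divide $\Omega$ into boxes with sides of order $z_n^{1/2}\epsilon_n$, and let $\om'$ be the centre of the box containing $\om$. By Fubini's theorem in each box,
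$$\int_\Omega\Prob_{\om',f_0}\{|\bar\om_n-\om|\le z_n\epsilon_n\}\,d\om\le Cz_n^{d/2}.$$
If $s\ge(d-1)/2$, take $f_{n,\om}=f_0$. The total variation distance between $\Prob_{\om,f_0}$ and $\Prob_{\om',f_0}$ is $O(z_n^{1/2})$.

If $s<(d-1)/2$ and $\om\in G_n(z_n^{1/4})$, the corresponding $k$ satisfies $|k\cdot\om||k|^{-s}\ge cz_n^{1/4}\epsilon_n$. For large $n$, Proposition~\ref{prop:clock}(a) gives $f_{n,\om}\in\cF$ with $\Prob_{\om,f_{n,\om}}=\Prob_{\om',f_0}$ and $\|f_{n,\om}-f_0\|_\infty=O(z_n^{1/4})$. For the other $\om$, whose measure tends to $0$ by (\ref{Gn}), put $f_{n,\om}=f_0$.

In both cases $\Prob_{\om,f_{n,\om}}\{|\bar\om_n-\om|>z_n\epsilon_n\}\to1$ in measure, which proves the first claim. The convergence also holds almost everywhere along a subsequence.

The set $\cF$ is compact for the uniform norm, and the trigonometric polynomials of $\cF^\circ$ are dense in it. To see the density, take a convex combination of $f$ with the translate of $f_*$ having the same phases at the $k^j$, and then a Fej\'er mean. Apply the preceding argument to a countable dense family of $f_0$. For almost every $\om$ and all $m$, the open set
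$$\bigcup_{n\ge m}\big\{f\in\cF:\ \Prob_{\om,f}\{|\bar\om_n-\om|>z_n\epsilon_n\}>1-1/m\big\}$$
is then dense. Intersecting over $m$ gives the second claim.
\end{proof}

\subsection{One-step estimator}

Let $M=\log T$, and let $N=N_n\to\infty$ with $N\le\log\log T$. Put
$$\wh c_k=\frac{[\dot X,\e_{k\cdot\wt\om_n}]}{\mu_{k\cdot\wt\om_n}},\qquad\wh g=\sum_k\chi(k/M)\,\wh c_k\,\e_{k\cdot\wt\om_n},\qquad\wh J=4\pi^2\sum_k\chi(k/N)|\wh c_k|^2V_{k\cdot\wt\om_n}kk^*.$$
Let $\wh\ell$ be the score (\ref{score}) with $\wh c_k$ and $\wt\om_n$ in place of $c_k$ and $\om$. Define
$$\wh\om_n:=\wt\om_n+T^{-1}\wh J^{-1}\,[\dot X-\wh g,\wh\ell\,].$$

\begin{theorem}\label{th:eff}
Let $s>1$ and let $\sigma>0$ be fixed.

(i) Assume that $T_nh_n^{2s+2}\to0$ and that $T_{n+1}/T_n$ is bounded. Let $\om^0$ be an interior point of $\Omega$. An estimator efficient at $\om^0$ exists if and only if $\om^0$ satisfies (\ref{dio}). In that case $\wh\om_n$ is efficient, with $Q=Q_1$ and $N$ such that $N^rh^{s+1}\sqrt T\to0$. In particular,
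$$T^{3/2}(\wh\om_n-\om^0)\Longrightarrow\cN_d\Big(0,\ 12\sigma^2\Big(\int_{\Tor^d}\nabla f\,\nabla f^*\Big)^{-1}\Big).$$

(ii) Consider any scheme satisfying A3. If $s>(d-1)/2$, there are sets $\Omega_n\subset\Omega$ with $|\Omega\setminus\Omega_n|\to0$ such that $\wh\om_n$, with $Q=Q_0$, is efficient along every sequence $\om_n^0\in\Omega_n$. If $s\le(d-1)/2$, no estimator and no such sets have this property.

In both positive cases the hypotheses of Proposition~\ref{prop:lan} on $\om_n^0$ hold. So $\wh\om_n$ is locally asymptotically minimax at every $f\in\cF^\circ$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that, along a subsequence, $\Prob_{\om_n,f_n}=\Prob_{\om_n',f_*}$, where $\om_n=\om_n^0+O(T^{-3/2})$ and $\om'_n=\om_n+bT^{-3/2}$ for a fixed $b\ne0$. Then no estimator is efficient along $(\om_n^0)$. Indeed, along a further subsequence, $T^{3/2}(\bar\om_n-\om_n)$ and its translate by $-b$ would both have centred Gaussian limits. By Proposition~\ref{prop:clock}(a), it therefore suffices to find, along a subsequence, $\om_n=\om_n^0+O(T^{-3/2})$ away from $\partial\Omega$ and $k=k_n$ such that
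\begin{equation}\label{obstr}
|k\cdot\om_n|\le1/(4T),\qquad\liminf T^{3/2}|k\cdot\om_n|\,|k|^{-s}>0 .
\end{equation}

In (ii), with $s\le(d-1)/2$, take $\om_n=\om_n^0\in\Omega_n\cap G_n(\eta)$ away from $\partial\Omega$. This is possible for a small fixed $\eta$ by (\ref{Gn}).

In (i), if $k\cdot\om^0=0$ for some $k\ne0$, take $\om_n=\om^0+T^{-3/2}k$. If $\om^0$ is nonresonant and (\ref{dio}) fails, there is $\Gamma$ such that $0<|k\cdot\om^0|\le\Gamma|k|^{-2s}$ for infinitely many $k$. To each of them associate the last $n$ with $T_n\le1/(4|k\cdot\om^0|)$. Then $T_n|k\cdot\om^0|$ is bounded away from $0$, and
$$|k\cdot\om^0|\,|k|^{-s}\ge\Gamma^{-1/2}|k\cdot\om^0|^{3/2}.$$
So (\ref{obstr}) holds with $\om_n=\om^0$.

\medskip
\emph{Sufficiency.} Let $\om=\om_n=\om_n^0+O(T^{-3/2})$. Lemma~\ref{lem:C} constructs the sets $\Omega_n$ and verifies the hypotheses of Proposition~\ref{prop:lan}. It also shows that in both cases, for some $p$ and all large $n$:
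\begin{itemize}
\item[C1] $K(\om,T^{-1/2})>K_0$, and for $|k|\le2M$, $\mu_{k\cdot\om}\ge M^{-p}$ and $B_k(\om)\le M^pT^{-1/2}$;
\item[C2] $\sup_{f\in\cF}\big|[(f-S_Mf)_\om,\ell_{\om,f}]\big|=o(T^{-1/2})$.
\end{itemize}
Write $\ell=\ell_{\om,f}$. Let $O^*(x)$ denote a quantity bounded by $x$ times a fixed power of $M$ with probability tending to one, uniformly in $f\in\cF$, $v\in\cV$ and $|k|,|l|\le2M$.

A union bound gives $\zeta_k=O^*(T^{-1/2})$. By C1, Lemma~\ref{lem:pilot} and (\ref{second}),
$$\delta:=T(\om-\wt\om_n)=O^*(T^{-1/2}).$$
We have $\e_{k\cdot\wt\om_n}(t)=\e(-k\cdot\delta\,t/T)\,\e_{k\cdot\om}(t)$. So (\ref{basic}), C1 and Lemma~\ref{lem:Q} show that $\wh c_k-c_k$, $y_{k\cdot\wt\om_n}-y_{k\cdot\om}$ and $\wh J-J^{(N)}$ are $O^*(T^{-1/2})$, where
$$J^{(N)}=4\pi^2\sum_k\chi(k/N)|c_k|^2V_{k\cdot\om}kk^*=J_n(\om,f)+o(1).$$

The residual is
$$\dot X-\wh g=\sigma\dot W+(f-S_Mf)_\om+\sum_l\chi(l/M)(u_l)_T\,\e_{l\cdot\om},\qquad u_l(y)=c_l-\wh c_l\,\e(-l\cdot\delta\,y).$$
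The $C^r$ norm of $u_l$ is $O^*(T^{-1/2})$, and
$$u_l(y)=c_l-\wh c_l+2\pi i(l\cdot\delta)\,c_l\,y+O^*(T^{-1}).$$
By C1, $Z_{l,k}=O^*(T^{-1/2})$ for $l\ne k$. Hence (\ref{commute}) gives, for $|k|\le2N$,
\begin{equation}\label{resid}
[\dot X-\wh g,v_T\e_{k\cdot\om}]=[\sigma\dot W+(f-S_Mf)_\om,v_T\e_{k\cdot\om}]+\int_0^1u_k\bar v\,m_{k\cdot\om}\,dy+O^*(T^{-1}).
\end{equation}
The right-hand side is $O^*(T^{-1/2})$. Also $\wh\ell-\ell=\sum_{|k|\le2N}(v_k)_T\e_{k\cdot\om}$, where each $v_k$ has $C^r$ norm $O^*(T^{-1/2})$. So replacing $\wh\ell$ by $\ell$ changes $[\dot X-\wh g,\wh\ell\,]$ by $O^*(T^{-1})$.

Apply (\ref{resid}) to each term of $\ell$. The constant part of $u_k$ disappears, because $\int(y-y_\lambda)m_\lambda\,dy=0$. The linear parts add up to $J^{(N)}\delta$. With C2 we obtain
$$[\dot X-\wh g,\wh\ell\,]=\sigma[\dot W,\ell]+J^{(N)}\delta+o_\Prob(T^{-1/2}),$$
and therefore
$$T^{3/2}(\wh\om_n-\om)=\sigma\,(J^{(N)})^{-1}\sqrt T\,[\dot W,\ell]+o_\Prob(1).$$

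The vector $\sqrt T[\dot W,\ell]$ is centred Gaussian. For $Q_0$ its covariance is $[\ell,\ell^*]$. For $Q_1$, Lemma~\ref{lem:Q} shows that the covariance differs from $[\ell,\ell^*]$ by $O^*(h)$, which tends to $0$ in case (i). Finally $[\ell,\ell^*]=J_n(\om,f)+o(1)$, since its cross terms are $O^*(T^{-1/2})$. This proves efficiency.
\end{proof}

The condition on $h_n$ in (i) is also sharp when all schemes are allowed. If $Th^{2s+2}\not\to0$, Proposition~\ref{prop:clock}(b) and the argument for necessity give equidistant schemes on $[0,T]$, with steps in $[h/2,h]$, for which no estimator is efficient at $\om^0$.

\section{Examples}\label{sect:ex}

\subsection{Diophantine frequencies and noiseless signals}

Let $s>1$ and suppose that $|k\cdot\om|\ge\gamma|k|^{-\tau}$ for all $k\ne0$. Theorem~\ref{th:every} gives the accuracy $\sigma T^{-3/2}+T^{-1-s/\tau}+h^{s+1}/T$. For badly approximable vectors, where $\tau=d-1$, the order $K_n$ is comparable to $T^{1/(d-1)}$. So $T^{-1-s/(d-1)}$ is the exact order of accuracy with which a noiseless record determines such a frequency vector.

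For $d=2$, let $q_m$ be the denominators of the convergents of the irrational number $\om_1/\om_2$. Condition (\ref{dio}) then reads $q_{m+1}=o(q_m^{2s})$.

For $s=2$ and $\sigma>0$, Theorems~\ref{th:most} and~\ref{th:eff} say that four typical frequencies can be estimated efficiently and five cannot. With six, the optimal rate is $T^{-7/5}$.

\subsection{Frequencies in the variance}

Consider the model
$$dX_t=b(t)\,dt+\big(2L+f(\om t)\big)^{1/2}dW_t,$$
where $f\in\cF$ and $b$ is an unknown measurable function bounded by a constant $b_0\ge0$. Compute $\wt\om_n$ with $Q=Q_1$, after replacing each increment $Y_i=X_{t_i}-X_{t_{i-1}}$ by $Y_i^2-2L(t_i-t_{i-1})$.

\begin{proposition}
Let $s>1$, $h\to0$ and $h=O(T/n)$. Then Theorem~\ref{th:every}(ii) holds for the discrete observations of this model with $\varrho_n=n^{-1/2}+K_n^{-s}$. For the upper bound, the condition on the delays becomes $h^{s+1}+b_0^2h=O(\varrho_n)$.
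\end{proposition}

\begin{proof}
The $i$th modified increment is the sum of $\int_{t_{i-1}}^{t_i}f_\om\,dt$, a term at most $b_0^2h(t_i-t_{i-1})$, and a centred variable whose fourth moment is $O((t_i-t_{i-1})^4)$. These centred variables are independent. So the noise satisfies (\ref{moments}) with $h/T$ in place of $1/T$, and (\ref{moments}) is the only property of the noise used for Theorem~\ref{th:every}(i). The drift adds $O(b_0^2h)$ to $R_1$ and to the error in Lemma~\ref{lem:pilot}. This gives the upper bound.

For the lower bound, Proposition~\ref{prop:clock}(a) applies unchanged. The Kullback divergence between $(\om^0,f_*)$ and $(\om',f_*)$ is now at most $CnT^2|\om'-\om^0|^2$.
\end{proof}

Thus the gain $\sqrt n$ enjoyed by variance parameters saturates for frequencies. At a badly approximable vector, taking more than $T^{2s/(d-1)}$ observations does not improve the rate $\varrho_n/T$.

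\section{Appendix A}

\begin{lemm}\label{lem:Q}
Let $Q$ be $Q_0$ or $Q_1$.

(a) On each block, $|Qg-g|+|Q^*Qg-g|$ is at most $C$ times the oscillation of $g$ on that block. On a union of consecutive blocks, the variation of $Q^*Qg$ is at most $C$ times that of $g$.

(b) We have $m_\lambda\le C$, $|m_\lambda-1|\le C|\lambda|h$ and $|m_\lambda-m_{\lambda'}|\le C|\lambda-\lambda'|$. Uniformly in $u,v\in\cV$ and $\lambda,\lambda'\in\R$,
\begin{equation}\label{commute}
\begin{aligned}
[u_T\e_{\lambda'},v_T\e_\lambda]&=[\e_{\lambda'},(\bar uv)_T\e_\lambda]+O(T^{-1}),\\
[\e_\lambda,v_T\e_\lambda]&=\int_0^1\bar v\,m_\lambda\,dy+O(T^{-1}).
\end{aligned}
\end{equation}

(c) For $Q_1$, $\big|[g,v]-\frac1T\int_0^Tg\bar v\,dt\big|\le Ch^{s+1}\|g\|_{C^s[0,T]}\|v\|_{C^r[0,T]}$.

(d) We have $\E\zeta_k^2\le C/T$, and
\begin{equation}\label{moments}
\E\big|[\dot W,g]\big|^q\le C\|g\|_\infty^q\,T^{-q/2},\qquad q=2,4.
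\end{equation}
\end{lemm}

\begin{proof}
Blocks have length at most $6rh\le1$. On a block $I$, the operator $Q$ has a real kernel which is bounded by $C/|I|$ and is constant on cells in its second variable. For $Q_1$ this holds because the primitive of $Q_1g$ interpolates that of $g$ at no more than $2r$ nodes, with spacings in $[h,3h]$. Also $Q1=Q^*1=1$. This gives the first part of (a). The second follows because $Q^*Qg$ is constant on cells and a block has fewer than $2r$ cells.

The kernel bound also gives $|Q(v_Tg)-v_TQg|\le C\|v'\|_\infty\|g\|_\infty/T$. Together with (a), this yields (b). For the dependence on $\lambda$, take $v(y)=\e(T(\lambda'-\lambda)y)$.

For (c), normalise both norms to $1$. The difference equals
$$\frac1T\int_0^T(Q_1g-g)\,\overline{Q_1v}\,dt+\frac1T\int_0^Tg\,\overline{(Q_1v-v)}\,dt .$$
As $Q_1$ reproduces polynomials of degree less than $r$, we have $Q_1g-g=O(h^s)$ and $Q_1v-v=O(h^r)$. Both have zero integral on each cell. On a cell, $Q_1v$ oscillates by $O(h)$ and $g$ by $O(h^{\min(s,1)})$. Since $r+\min(s,1)\ge s+1$, (c) follows.

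Inequality (\ref{moments}) holds because $[\dot W,g]$ is Gaussian and $Q^*Q$ is bounded in $L^\infty$. Next, write $v=v(0)+\int_0^1v'(z)1_{[z,1]}\,dz$. For any functional $\Lambda$ given by integration against a bounded function, this gives
\begin{equation}\label{step}
\sup_{v\in\cV}|\Lambda(v)|^2\le2|\Lambda(1)|^2+2\int_0^1|\Lambda(1_{[z,1]})|^2dz .
\end{equation}
With (\ref{moments}), this bounds $\E\zeta_k^2$.
\end{proof}

\begin{lemm}\label{lem:window}
Vectors $p_j$ and numbers $\tau_j$ satisfying (\ref{periods}) exist. Let $\delta=T(\om-\xi)$, $|\beta|\le|\delta|\le1$, and let $v$ be $w_\xi\e_\beta$ or its derivative. For every complex function $u$ on $\Tor^d$ with mean zero,
$$\Big|\int_0^1v(y)\,u(T\om y)\,dy\Big|\le C\epsilon^s\|u\|_s,\qquad\epsilon:=K(\om,2A/T)^{-1}+|\delta| .$$
\end{lemm}

\begin{proof}
The first claim is the duality used by Bounemoura and Fischler (2013). Put $K'=K(\xi,A/T)$. The convex body $\{x:|x|\le K',\ |x\cdot\xi|\le A/T\}$ has no nonzero integer point in its interior. Its polar is the convex hull of the ball of radius $1/K'$ and the points $\pm T\xi/A$.

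Mahler's theorem (Cassels 1959, Section VIII.5) says that the first minimum of a symmetric convex body, multiplied by the last minimum of its polar, is at most $d!$. So the polar dilated by $d!$ contains $d$ independent integer vectors. This is (\ref{periods}).

If $|k\cdot\xi|\le A/T$ and $|k||\delta|\le A$, then $|k\cdot\om|\le2A/T$. Hence $1/K'\le\epsilon$, and (\ref{periods}) gives $|p_j-\tau_j\om|\le C\epsilon$. Consider the operator
$$\cM u(x)=\E\big[\e(\beta\Sigma_1)\,u(x+T\Sigma_1\om)\big].$$
We have $T\Sigma_1\om=\sum_jU_jp_j+O(\epsilon)$ and $\e(\beta\Sigma_1)=1+O(\epsilon)$. The point $\sum_jU_jp_j$ is uniform on $\Tor^d$, because for each $k\ne0$ some $k\cdot p_j$ is a nonzero integer. For $u$ with mean zero we also have $\|u\|_\infty\le C\|\nabla u\|_\infty$, and thus
$$\|\cM u\|_\infty\le C\epsilon\|\nabla u\|_\infty .$$

The operator $\cM$ contracts the uniform norm, commutes with derivatives and preserves zero means. Therefore $\|\cM^ru\|_\infty\le C\epsilon^r\max_{|\nu|=r}\|\partial^\nu u\|_\infty$. Split $u=S_Nu+(u-S_Nu)$ with $N=2/\epsilon$. By (\ref{jackson}), $\|\cM^ru\|_\infty\le C\epsilon^s\|u\|_s$. Finally,
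$$\int(w_\xi\e_\beta)(y)\,u(T\om y)\,dy=\int(\varphi\e_\beta)(y)\,\cM^ru(T\om y)\,dy,$$
and the same identity holds with the derivatives of $w_\xi\e_\beta$ and $\varphi\e_\beta$.
\end{proof}

\begin{lemm}\label{lem:pilot}
Let $\delta_0>0$. There are $h_0$, $K_0$, $T_0$ and $C$, which may depend on $\delta_0$, with the following property. If $h\le h_0$, $T\ge T_0$ and $K(\om,T^{-1/2})>K_0$, then for all $f\in\cF$
$$\Prob_{\om,f}\{T|\xi^{(0)}-\om|>\delta_0\}\le C/T .$$
\end{lemm}

\begin{proof}
Put $\Phi(x)=\int\varphi\e_x\,dy$, $\theta=\sup_{|x|\ge\delta_0/d}|\Phi(x)|<1$ and $\beta=(1-\theta)a/10$. Let $G(\lambda)=[\dot W,\varphi_T\e_\lambda]$. By (\ref{moments}), $\E|G|^4\le CT^{-2}$ and $\E|G'|^4\le CT^2$. Hence
$$\E\sup_{I_j}|G|^4\le C\int_{I_j}\E\big(|G|^4+|G|^3|G'|\big)\,d\lambda\le C/T .$$
So $|G|\le\beta$ on all the bands with probability at least $1-C/T$.

By Lemma~\ref{lem:Q}(a) and (\ref{jackson}), we can fix $N$ large and $h_0$ small so that, for $\lambda\in I_j$,
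$$\Big|[f_\om,\varphi_T\e_\lambda]-\sum_k\chi(k/N)\,c_k\,\Phi\big(T(k\cdot\om-\lambda)\big)\Big|\le C(h+N^{-s})\le\beta .$$
Take $K_0=4N$. The frequencies in the sum are then more than $T^{-1/2}$ apart, so at most one lies within $T^{-1/2}/2$ of $\lambda$. For large $T$ its index belongs to $\cK_j\cup\{k^j\}$, and the other terms contribute at most $\beta$.

The criterion is therefore at least $|c_{k^j}|-3\beta$ at $\lambda=\om_j$. When $T|\lambda-\om_j|\ge\delta_0/d$, it is at most
$$\max\{|c_{k^j}|-a,\ \theta|c_{k^j}|\}+3\beta\le|c_{k^j}|-7\beta,$$
so such a $\lambda$ is not a maximiser.
\end{proof}

The next lemma is what allows arbitrary sampling schemes.

\begin{lemm}\label{lem:leak}
For $l\ne k$ we have $\int_\Omega Z_{l,k}^2\,d\om\le C\langle k\rangle^3/(T\langle l\rangle)$. Consequently
$$\|B_{k,N}\|_{L^2(\Omega)}\le C\langle k\rangle^{3/2}\times\begin{cases}T^{-1/2}(1+N)^{(d-1)/2-s},&s>(d-1)/2,\\ T^{-1/2}\log T,&s=(d-1)/2,\\ T^{-s/(d-1)},&s<(d-1)/2.\end{cases}$$
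\end{lemm}

\begin{proof}
By (\ref{step}) it suffices to bound $Z(\om)=[\e_{l\cdot\om},v_T\e_{k\cdot\om}]$ in $L^2(\Omega)$ for $v=1_{[z,1]}$. Group the blocks into consecutive intervals $\Pi_b$ of length in $[1,3]$, with left endpoints $s_b$. There are at most $T$ of them. Then $Z=\sum_bZ_b$, where
$$Z_b(\om)=\frac1T\int_{\Pi_b}\e_{l\cdot\om}\,\overline{Q^*Q(v_T\e_{k\cdot\om})}\,dt,\qquad\om\in\R^d .$$
By Lemma~\ref{lem:Q}(a) and integration by parts,
$$|Z_b(\om)|\le\frac{C(1+|k\cdot\om|)}{T(1+|l\cdot\om|)} .$$

As a function of $\om$, $Z_b$ is the Fourier transform of a finite measure carried by $\{lt-kt':t,t'\in\Pi_b\}$. Choose a Schwartz function $\psi$ with $|\psi|\ge1$ on $\Omega$ and with spectrum in the unit ball. The spectrum of $\psi Z_b$ lies within distance $3|l-k|+6|k|+1$ of $(l-k)s_b$. These centres lie on a line and are at least $|l-k|\ge1$ apart. So each point belongs to at most $C\langle k\rangle$ of the spectra. By Plancherel's theorem,
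$$\int_\Omega|Z|^2\le C\langle k\rangle\sum_b\int_{\R^d}|\psi Z_b|^2\le\frac{C\langle k\rangle^3}T\int_{\R^d}\frac{(1+|\om|)^2|\psi(\om)|^2}{(1+|l\cdot\om|)^2}\,d\om\le\frac{C\langle k\rangle^3}{T\langle l\rangle}.$$

Now let $g$ be as in the definition of $B_{k,N}$, and let $H\ge1$. Replacing $g$ by $S_Hg$ costs $CH^{-s}$. By (\ref{jackson}) and Parseval's identity, the coefficients of $g$ on the shell $2^j\le\langle l\rangle<2^{j+1}$ have $\ell^2$ norm at most $C2^{-js}$. The Cauchy--Schwarz inequality on each shell gives
$$B_{k,N}\le CH^{-s}+C\sum_{(1+N)/2\le2^j\le3H}2^{-js}\Big(\sum_{l\ne k,\ 2^j\le\langle l\rangle<2^{j+1}}Z_{l,k}^2\Big)^{1/2}.$$
The $j$th term has $L^2(\Omega)$ norm at most $C\langle k\rangle^{3/2}T^{-1/2}2^{j((d-1)/2-s)}$. Let $H\to\infty$ in the first case, and take $H=T^{1/(d-1)}$ in the other two.
\end{proof}

\section{Appendix B}

\begin{lemm}\label{lem:C}
Let $s>1$. Consider either the setting of Theorem~\ref{th:eff}(i), with $\om_n^0=\om^0$ satisfying (\ref{dio}), or that of Theorem~\ref{th:eff}(ii), with $s>(d-1)/2$ and $\om_n^0$ in suitable sets $\Omega_n$ such that $|\Omega\setminus\Omega_n|\to0$. Then C1 and C2 hold for all $\om_n=\om_n^0+O(T^{-3/2})$, and $\om_n^0$ satisfies the hypotheses of Proposition~\ref{prop:lan}.
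\end{lemm}

\begin{proof}
We first check the conditions at $\om=\om_n^0$, with the stronger requirement $K(\om,2T^{-1/2})>K_0$.

\medskip
\emph{Case (i).} The function $\gamma(\nu)=\inf_{|l|\ge\nu/2}|l|^{2s}|l\cdot\om|$, $\nu\ge1$, is positive and tends to infinity. In particular $\om$ is nonresonant, so $K(\om,2T^{-1/2})\to\infty$.

Suppose that $u=\sum_\nu u_\nu$, where $\nu$ runs over $\nu_0,2\nu_0,4\nu_0,\dots$, the spectrum of $u_\nu$ lies in $\{\nu/2\le|l|\le5\nu\}$, and $\|u_\nu\|_\infty\le\nu^{-s}$. Bohr's inequality (Bohr 1935) states that a trigonometric polynomial $g$ on $\R$, all of whose frequencies have modulus at least $\eta$, has a primitive bounded by $C\|g\|_\infty/\eta$. Apply it to $u_\nu(\om t)$ with $\eta=\gamma(\nu_0)(5\nu)^{-2s}$, and integrate by parts. For $v\in\cV$ this gives
\begin{equation}\label{bohr}
\Big|\int_0^1v(y)\,u(T\om y)\,dy\Big|\le C\sum_\nu\min\Big\{\nu^{-s},\frac{\nu^s}{T\gamma(\nu_0)}\Big\}\le\frac C{\sqrt{T\gamma(\nu_0)}} .
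\end{equation}

Let $|k|\le2M$, $\|g\|_s\le1$ and $\wh g(k)=0$. The function $u=g\,\e(-k\cdot x)$ has mean zero and $\|u\|_s\le CM^s$. Write $u=S_2u+\sum_{\nu=2,4,\dots}(S_{2\nu}-S_\nu)u$. Then (\ref{bohr}) with $\nu_0=1$ and Lemma~\ref{lem:Q}(c) give
$$B_k\le CM^s(T\gamma(1))^{-1/2}+CM^rh^{s+1}.$$
Also $\mu_{k\cdot\om}\ge1-CMh\ge1/2$ for large $n$. This proves C1.

For $|k|\le2N$ we have $y_{k\cdot\om}=1/2+O(Nh)$. By C1, replacing $\ell_{\om,f}$ by $(t/T-1/2)(\nabla S_Nf)_\om$ changes the bracket in C2 by $O^*(hT^{-1/2})=o(T^{-1/2})$. By Lemma~\ref{lem:Q}(c), the new bracket is
$$\int_0^1(y-\tfrac12)\,u(T\om y)\,dy+O(N^rh^{s+1}),\qquad u=\sum_{\nu=M,2M,4M,\dots}(S_{2\nu}f-S_\nu f)\,\nabla S_Nf .$$
Since $\|\nabla S_Nf\|_\infty\le C$ and $4N\le M$, (\ref{bohr}) applies with $\nu_0=M$. As $\gamma(M)\to\infty$, C2 follows.

For $Q_0$ and fixed $l\ne k$, Lemma~\ref{lem:Q}(a) and integration by parts give $Z_{l,k}(\om)=O(h+1/T)$. So Proposition~\ref{prop:lan} applies.

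\medskip
\emph{Case (ii).} Put $\kappa=s-(d-1)/2>0$. Let $\Omega_n$ be the set of $\om\in\Omega$ such that $\mathrm{dist}(\om,\partial\Omega)\ge1/T$, $K(\om,2T^{-1/2})>K_0$, and
$$\max_{|k|\le2M}B_k\le\frac{M^{d+2}}{\sqrt T},\qquad\sum_{|k|\le2N}|k|\,B_{k,M}\le\frac{M^{-\kappa/2}}{\sqrt T},\qquad\min_{|k|\le2M}\mu_{k\cdot\om}\ge M^{-2d-5}.$$
These conditions imply C1, C2 and the hypotheses of Proposition~\ref{prop:lan}. The first two fail on a set of measure $O(T^{-1/2})$. By Lemma~\ref{lem:leak} and Chebyshev's inequality, the next two fail on a set of measure $O(M^{-d-1}+N^{2d+5}M^{-\kappa})=o(1)$.

For the last condition, fix $0<|k|\le2M$ and put $\theta=M^{-d-1}$. Call the $i$th cell bad if $(t_i-t_{i-1})\,k\cdot\om$ is within $\theta$ of a nonzero integer. This is impossible if $(t_i-t_{i-1})|k|<c$. Otherwise it confines $\om$ to at most $C(t_i-t_{i-1})|k|$ slabs of width $2\theta/((t_i-t_{i-1})|k|)$. So each cell is bad for a set of $\om$ of measure at most $C\theta$.

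By Fubini's theorem and Markov's inequality, outside a set of measure $C\theta$ the bad cells cover at most half of $[0,T]$. On the other cells $m_{k\cdot\om}\ge c\theta^2/M^2$, and so $\mu_{k\cdot\om}\ge cM^{-2d-4}$. Summing over $k$, the exceptional measure is $O(1/M)$. Hence $|\Omega\setminus\Omega_n|\to0$.

\medskip
\emph{Perturbation.} Let $\om'=\om+O(T^{-3/2})$, where $\om=\om_n^0$. Clearly $K(\om',T^{-1/2})>K_0$ for large $n$. For $|k|\le2M$ we have $\e_{k\cdot\om'}=v_T\e_{k\cdot\om}$, where $v-1$ has $C^r$ norm $O^*(T^{-1/2})$. Moreover $|g_{\om'}-g_\om|=O(T^{-1/2})\|\nabla g\|_\infty$ on $[0,T]$. Thus
$$B_k(\om')\le CB_k(\om)+O(T^{-1/2}),$$
and $\mu_{k\cdot\om}$ and $y_{k\cdot\om}$ change by $O^*(T^{-1/2})$. So C1 persists.

In C2, changing the frequency in the first argument costs $O(T^{-1/2}M^{1-s}N^{d+1})$. Changing it then in $\ell$ costs $O^*(T^{-1})$, by C1. Both are $o(T^{-1/2})$.
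\end{proof}

\section*{References}
{\small\parindent=0pt\parskip=3pt
Anosov D.V., Katok A.B. (1970). New examples in smooth ergodic theory. Ergodic diffeomorphisms. \emph{Trans. Moscow Math. Soc.} 23.

Bohr H. (1935). Ein allgemeiner Satz \"uber die Integration eines trigonometrischen Polynoms. \emph{Prace Mat.-Fiz.} 43.

Bounemoura A., Fischler S. (2013). A Diophantine duality applied to the KAM and Nekhoroshev theorems. \emph{Math. Z.} 275.

Cassels J.W.S. (1959). \emph{An Introduction to the Geometry of Numbers}. Springer.

Castillo I. (2007). Semi-parametric second-order efficient estimation of the period of a signal. \emph{Bernoulli} 13.

Das S., Yorke J.A. (2018). Super convergence of ergodic averages for quasiperiodic orbits. \emph{Nonlinearity} 31.

Dehay D., El Waled K., Monsan V. (2019). Parametric estimation for a signal-plus-noise model from discrete time observations. arXiv preprint.

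Dehay D., Hurd H.L. (2013). Empirical determination of the frequencies of an almost periodic time series. \emph{J. Time Ser. Anal.} 34.

Gassiat E., L\'evy-Leduc C. (2006). Efficient semiparametric estimation of the periods in a superposition of periodic functions with unknown shape. \emph{J. Time Ser. Anal.} 27.

Golubev G.K. (1988). On estimating the period of a signal of unknown shape corrupted by white noise. \emph{Problems Inform. Transmission} 24.

H\'ajek J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp.} 1.

Hall P., Reimann J., Rice J. (2000). Nonparametric estimation of a periodic function. \emph{Biometrika} 87.

Hall P., Yin J. (2003). Nonparametric methods for deconvolving multiperiodic functions. \emph{J. R. Stat. Soc. B} 65.

Hannan E.J. (1973). The estimation of frequency. \emph{J. Appl. Probab.} 10.

Ibragimov I.A., Has'minskii R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

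Laskar J. (2003). Frequency map analysis and quasiperiodic decompositions. arXiv:math/0305364.

L\'evy-Leduc C., Moulines E., Roueff F. (2008). Frequency estimation based on the cumulated Lomb--Scargle periodogram. arXiv:0801.0158.

Lochak P. (1992). Canonical perturbation theory via simultaneous approximation. \emph{Russian Math. Surveys} 47.

Ruth M., Bindel D. (2024). Finding Birkhoff averages via adaptive filtering. arXiv:2403.19003.

Serra P. (2026). A semi-parametric Bernstein--von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

Tong Z., Li Y. (2026a). Laskar's frequency map analysis revisited. arXiv:2608.02182.

Tong Z., Li Y. (2026b). Optimal rates of uniform convergence for weighted Birkhoff averages via almost all rotations. arXiv:2607.06907.

Walker A.M. (1971). On the estimation of a harmonic component in a time series with stationary independent residuals. \emph{Biometrika} 58.
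\par}

\end{document}
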